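# Generic second order optimality conditions for parabolic optimal control problems with rough pointwise state bounds

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49K20, 49K40, 35K58, 90C34, 28C20.

*Key words and phrases.* Parabolic equation, state constraints, second order optimality conditions, critical cone, prevalence.

**Abstract.** We study semilinear parabolic control problems in any dimension $d\ge2$, with distributed or Neumann control, a quadratic control cost, finite control bounds and a pointwise lower bound on the state. The domain is Lipschitz, the diffusion coefficient is measurable and the boundary conditions are mixed. For almost every continuous state bound and linear perturbation of the cost, in the sense of prevalence, there are only finitely many stationary points. Each has a finite contact set and a unique, strictly complementary multiplier. It is a local minimizer if and only if the Hessian of the Lagrangian is coercive on the smallest critical cone. If the state constraint is imposed in the interior and the diffusion coefficient is Lipschitz there, the same holds for bounds in every parabolic Hölder class of order $s<2$. An example shows that this fails for $s\ge2$.

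## 1. Introduction

We ask how often the classical second order sufficient condition is true for a parabolic control problem with pointwise state constraints. The condition requires the Hessian of the Lagrangian to be coercive on a cone of critical directions. It is a standing hypothesis in error estimates and convergence proofs, and it can rarely be checked. In finite dimensions it is justified by the theorem of Spingarn and Rockafellar [27]: after almost every linear perturbation of the cost and shift of the constraints, it holds at every local minimizer. For a continuum of constraints there is an obstruction, the envelope-like effect of Kawasaki [18]. Contact points can slide along the bound, and the Hessian may then be negative in a critical direction at a strict minimizer. We prove a theorem of Spingarn–Rockafellar type and determine the smoothness of the bound at which it ceases to hold.

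Sufficient conditions with pointwise state constraints were obtained by Casas, Tröltzsch and Unger [7] for elliptic equations and by Raymond and Tröltzsch [26] for parabolic equations in one space dimension. Casas, de los Reyes and Tröltzsch [5] worked with the smallest critical cone, again with $d=1$ in the parabolic case. Krumbiegel and Rehberg [20] reached $d=2,3$ for distributed controls and nonsmooth data by means of a larger cone. They left the use of the smallest cone as an open question. Casas, Mateos and Rösch [6] obtained optimality in $L^2$ for $d\le3$, with another extended cone. Casas, Chrysafinos and Mateos [4] treat Neumann controls for a special system and describe the case of general semilinear equations as open. Christof and Wachsmuth [9] close the gap to necessary conditions in an abstract setting by adding a curvature functional. Generic results in finite dimensions can be found in [11, 12].

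Our result differs from these in that the second order condition is a conclusion. For almost all data, every local minimizer satisfies it on the smallest cone, and conversely it implies quadratic growth (Theorem 3.3). This holds in every dimension $d\ge2$, for distributed and for Neumann controls. It answers the question of [20] for almost all data. The reason is that the state then touches the bound at finitely many points only, and leaves it faster than quadratically. For nonsmooth data as in [20], the bounds range over the continuous functions or over a Hölder class of small order. For interior constraints and Lipschitz coefficients every order $s<2$ is allowed, and Theorem 7.1 shows that this range is optimal. We need a quadratic control cost, finite control bounds and a one-sided state constraint. The theorem makes no assertion about an individual bound, such as a constant one.

The proof has three ingredients. First, the problem behaves like a strongly convex one up to finitely many modes, in a norm weighted by the multiplier. Second, a random bump added to the bound rarely allows a contact point to have a competitor nearby, and a branching estimate over all scales makes the contact set finite. Third, Sard's theorem for Lipschitz maps removes the convexification. The first and third steps adapt the finite dimensional reduction of Amann [2], the parametrization of Minty [22] and a nonsmooth use of Sard's theorem as in Rader [25]. The second is inspired by the isolation lemma [23]. A related one-dimensional fact is the discreteness of the contact set of the Lipschitz minorant of Brownian motion [1].

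Section 2 introduces the problem and proves two estimates for the linearized equation. Section 3 contains the first order conditions and the main theorem, which is proved in Sections 4–6. The appendix gives the counterexample.

## 2. The parabolic control problem

Let $Q=\Omega\times(0,T)$, $\Sigma_N=\Gamma\times(0,T)$ and $\Sigma_D=(\partial\Omega\setminus\Gamma)\times(0,T)$. The control acts on $E=\omega\times(0,T)$. Here $\omega$ is a subset of $\Omega$ of positive Lebesgue measure, or a subset of $\Gamma$ of positive surface measure. We consider

$$
\left.\begin{aligned}
\min\ J_\zeta(u)=\int_Q\big(L(x,t,y)-\zeta y\big)&+\int_{\Sigma_N}l(x,t,y)+\frac\nu2\int_E(u-u_d)^2,\\
y_t-\nabla\cdot\kappa\nabla y+f(x,t,y)&=u\,1_{E\cap Q}\quad\text{in }Q,\\
\partial_\kappa y&=u\,1_{E\cap\Sigma_N}\quad\text{on }\Sigma_N,\\
y=0\ \text{ on }\Sigma_D,\qquad y(\cdot,0)&=0,\\
u_a\le u\le u_b\ \text{ a.e. in }E,\qquad y&\ge\psi\ \text{ on }K.
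\end{aligned}\right\}\tag{P}
$$

The set $K\subset\overline Q$ is nonempty and compact, and $\partial_\kappa$ is the conormal derivative. The *data* are the pairs $(\psi,\zeta)\in\mathcal D:=C(\overline Q)\times C(\overline Q)$. For a tracking functional, $\zeta$ is a change of the desired state.

### 2.1. Notation and assumptions

We write $\|\cdot\|$ for the norm of $L^2(E)$ and $(\cdot,\cdot)$ for the scalar product of $L^2(Q)$. We put $\|z\|_*^2=\|z\|_{L^2(Q)}^2+\|z\|^2_{L^2(\Sigma_N)}$. Points of $\overline Q$ are denoted by $X=(x,t)$, and
$$\varrho(X,X')=\max\{|x-x'|,|t-t'|^{1/2}\}.$$
For $s>0$, the space $C^s$ consists of the restrictions to $\overline Q$ of the parabolic Hölder space $C^{s,s/2}(\mathbb R^{d+1})$. We set $C^0=C(\overline Q)$. The controls satisfying the box constraints form the set $U_{ad}$.

**Assumption 2.1.** The set $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain, $\Gamma\subset\partial\Omega$ is relatively open, and $\Omega\cup\Gamma$ is regular in the sense of Gröger [16]. The matrix function $\kappa$ on $\Omega$ is measurable, bounded, symmetric and uniformly elliptic.

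This assumption and the following three are always in force.

**(A1)** The functions $f,L,l$ are measurable in $(x,t)$ and twice differentiable in $y$. On bounded sets of $y$, they and their first two derivatives are bounded and Lipschitz in $y$, uniformly in $(x,t)$.

**(A2)** We have $\nu>0$ and $u_d\in L^\infty(E)$, and $u_a<u_b$ are real numbers.

**(A3)** For $u=u_a$ and $u=u_b$ the state equation has a bounded weak solution on $(0,T)$.

The next assumption is optional. It serves only to reach all Hölder orders below two.

**Assumption 2.2.** There is an open set $\Omega'\subset\Omega$ such that $K\subset\Omega'\times[0,T]$ and $\kappa$ is Lipschitz on $\Omega'$.

### 2.2. The state equation and its linearization

By comparison, the states of all controls in $U_{ad}$ lie between the two solutions in (A3). We may therefore modify $f$ for large $|y|$ and assume $|f_y|,|f_{yy}|\le M$. Below, $c$ always denotes a measurable function with $|c|\le M$, and constants do not depend on it. Consider
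$$
z_t-\nabla\cdot\kappa\nabla z+cz=g,\qquad \partial_\kappa z=g_N\text{ on }\Sigma_N,\qquad z=0\text{ on }\Sigma_D,\qquad z(0)=0.\tag{2.1}
$$
Let $W$ be the usual energy space for (2.1). We use the following known facts.

**Proposition 2.3.**

i) Square integrable sources give a unique solution $z\in W$, which depends continuously on them and is nonnegative if they are. Bounded subsets of $W$ are precompact for $\|\cdot\|_*$.

ii) There are $q<\infty$ and $\alpha\in(0,1)$ such that $\|z\|_{C^\alpha}\le C(\|g\|_{L^q(Q)}+\|g_N\|_{L^q(\Sigma_N)})$.

iii) The semigroup $e^{-tA}$ associated with $c=0$ is positive. It is bounded from $L^1(\Omega)$ to $L^\infty(\Omega)$, uniformly for $t\ge\tau>0$.

Part i) is standard. For ii) see [10, 15]; the term $cz$ is bounded by comparison and then moved to the right hand side. For iii) see [24, Chs. 4 and 6]. Time reversal and duality turn ii) into
$$\|z\|_{L^1(Q)}+\|z\|_{L^1(\Sigma_N)}\le C\big(\|g\|_{L^1(Q)}+\|g_N\|_{L^1(\Sigma_N)}\big).\tag{2.2}$$

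Let $R_cg$ be the solution of (2.1) with $g_N=0$. Let $S_ch$ be the solution whose only source is a function $h$ on $E$. We write $R=R_0$ and $S=S_0$. On nonnegative functions, comparison gives
$$e^{-MT}S\le S_c\le e^{MT}S,\qquad e^{-MT}R\le R_c\le e^{MT}R.\tag{2.3}$$

By the implicit function theorem, the control-to-state map $G:L^\infty(E)\to C(\overline Q)$ is of class $C^2$. Its derivative is $z_h:=G'(u)h=S_ch$ with $c=f_y(\cdot,G(u))$. A difference $G(v)-G(u)$ also has the form $S_c(v-u)$, with another $c$. Hence $G$ is monotone. By Proposition 2.3 ii), it maps weakly convergent sequences in $U_{ad}$ to uniformly convergent ones.

### 2.3. Two pointwise estimates

The first lemma takes the place of the embedding arguments in [20, Propositions 3.3 and 3.8], which are used there for $d\le3$.

**Lemma 2.4.** Let $h\in L^\infty(E)$, $z=S_ch$ and $\varepsilon>0$. Then, everywhere on $\overline Q$,
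$$z^2\le C\,S(h^2),\qquad RS(h^2)\le T\,S(h^2),\qquad R(z^2)\le\varepsilon S(h^2)+C_\varepsilon\|z\|_{L^2(Q)}^2 .$$

*Proof.* Put $v=S(h^2)$. The Cauchy–Schwarz inequality for the positive operator $S$ gives $(S|h|)^2\le (S1)\,v$. With (2.3) this proves the first estimate.

The source of $v$ is nonnegative, so $e^{-\sigma A}v(t-\sigma)\le v(t)$. Integration over $\sigma\in(0,t)$ gives the second estimate.

For the third, split the integral $R(z^2)(t)=\int_0^te^{-\sigma A}z^2(t-\sigma)\,d\sigma$ at $\sigma=\tau$. The part with $\sigma<\tau$ is at most $C\tau v(t)$. The other part is at most $C_\tau\|z\|^2_{L^2(Q)}$ by Proposition 2.3 iii). Choose $\tau$ small. All functions involved are continuous, so the estimates hold at every point. □

From now on an exponent $\beta$ is fixed. In general we take $\beta=\alpha$. Under Assumption 2.2 we may take any $\beta\in(1,2)$.

**Lemma 2.5.** Let $|h|\le u_b-u_a$, $z=S_ch$ and $\varepsilon>0$. For $X,X'\in K$ we have $|z(X')-z(X)|\le C\varrho(X,X')^{\min\{\beta,1\}}$ and
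$$|z(X')-z(X)|\le\varepsilon\,S(h^2)(X)+C_\varepsilon\,\varrho(X,X')^\beta.\tag{2.4}$$

*Proof.* For $\beta=\alpha$ both claims follow from Proposition 2.3 ii). Let Assumption 2.2 hold and let $1<\beta<2$.

Let $v=Rg$ or $v=Sg$ with $0\le g\le1$, extended by zero to $t<0$. The interior $W^{2,1}_p$ estimates for all $p<\infty$ and the parabolic embedding theorem [21, Chs. II and IV] bound $v$ in $C^{\beta,\beta/2}$ near $K$, uniformly in $g$. Since $z=Sh-R(cz)$, the first claim follows.

We next use the argument behind Glaeser's inequality [14]. Move a small distance $r$ from $X\in K$ in the direction of $-\nabla v(X)$. As $v\ge0$, Taylor's formula gives
$$|\nabla v(X)|\le v(X)/r+Cr^{\beta-1}.$$
After enlarging $C$ this holds for all $r>0$, because $\nabla v$ is bounded on $K$. Write $\varrho=\varrho(X,X')$ and take $r=\varrho/\lambda$. Then
$$|v(X')-v(X)|\le\lambda v(X)+C(1+\lambda^{1-\beta})\varrho^\beta\qquad\text{for all }\lambda>0 .$$
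Apply this to the source $1_{\{g>\tau\}}$ with $\lambda=2\varepsilon\tau$, and integrate over $\tau\in(0,1)$. We have $\int_0^11_{\{g>\tau\}}\,d\tau=g$ and $\int_0^12\tau1_{\{g>\tau\}}\,d\tau=g^2$. The function $\tau^{1-\beta}$ is integrable because $\beta<2$. Therefore
$$|Sg(X')-Sg(X)|\le\varepsilon S(g^2)(X)+C_\varepsilon\varrho^\beta,$$
and likewise for $R$. By scaling and splitting into positive and negative parts, these estimates apply to $Sh$ and $R(cz)$. Since $R(z^2)\le CS(h^2)$ by Lemma 2.4, we obtain (2.4). □

## 3. First order conditions and the main result

For a measure $\mu\ge0$ on $K$ let
$$\mathcal L(u,\mu)=J_\zeta(u)+\langle\mu,\psi-G(u)\rangle .$$
Fix $u\in U_{ad}$, and put $y=G(u)$ and $c=f_y(\cdot,y)$. Let $p_0$ solve the backward version of (2.1) with sources $L_y(\cdot,y)-\zeta$ and $l_y(\cdot,y)$. It is Hölder continuous, with a bound depending only on $\|\zeta\|_\infty$. By Proposition 2.3, $R_c^*\mu$ and $S_c^*\mu$ are nonnegative integrable functions. The adjoint state and the switching function are
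$$p=p_0-R_c^*\mu\ \text{ on }Q,\qquad \Phi=\nu(u-u_d)+p_0-S_c^*\mu\ \text{ on }E.\tag{3.1}$$

Let $v\in U_{ad}$, $h=v-u$ and $z=G(v)-y$. Put $r_f=f(\cdot,y+z)-f(\cdot,y)-f_y(\cdot,y)z$, and define $r_L$ and $r_l$ in the same way. Then $z=z_h-R_cr_f$, and consequently
$$\mathcal L(v,\mu)-\mathcal L(u,\mu)=\int_E\Phi h+\frac\nu2\|h\|^2+\int_Q(r_L-p\,r_f)+\int_{\Sigma_N}r_l.\tag{3.2}$$
In particular $\mathcal L'(u,\mu)h=\int_E\Phi h$ and
$$\mathcal L''(u,\mu)h^2=\nu\|h\|^2+\mathfrak q(z_h),\qquad \mathfrak q(z)=\int_Q(L_{yy}-pf_{yy})z^2+\int_{\Sigma_N}l_{yy}z^2 .$$

For a feasible control we call $w=(y-\psi)|_K$ the *slack* and its zero set the *contact set*. A feasible $u$ is *stationary* with *multiplier* $\mu\ge0$ if $\langle\mu,w\rangle=0$ and $\Phi\,(v-u)\ge0$ a.e. for all $v\in U_{ad}$. Finally let
$$\operatorname{gap}(\psi)=\min_K\,\big(G(u_b)-\psi\big).$$

**Lemma 3.1.** If $\operatorname{gap}(\psi)<0$, no control is feasible. If $\operatorname{gap}(\psi)>0$, every local minimizer in $L^\infty(E)$ is stationary. In that case all multipliers satisfy $\mu(K)\le C(1+\|\zeta\|_\infty)/\operatorname{gap}(\psi)$.

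*Proof.* The first claim follows from the monotonicity of $G$. By (2.3), $S_c(u_b-u)\ge e^{-2MT}(G(u_b)-G(u))$ for every $c$. So for feasible $u$ and $\tau\in[0,1]$,
$$G(u)+\tau S_c(u_b-u)\ge\psi+\tau e^{-2MT}\operatorname{gap}(\psi)\quad\text{on }K.\tag{3.3}$$
This gives the linearized Slater condition, and the multiplier rule [28] applies. Moreover, $\mathcal L'(u,\mu)(u_b-u)\ge0$ and (3.3) yield $e^{-2MT}\operatorname{gap}(\psi)\,\mu(K)\le J_\zeta'(u)(u_b-u)$. □

For a stationary pair $(u,\mu)$ define
$$\mathcal T=\{h\in L^2(E):\ h\ge0\text{ where }u=u_a,\ \ h\le0\text{ where }u=u_b,\ \ \Phi h=0\},$$
$$C(u)=\{h\in\mathcal T\cap L^\infty(E):\ z_h\ge0\text{ on the contact set},\ \ \langle\mu,z_h\rangle=0\}.$$
This is the smallest critical cone, that of [5]. We restrict it to bounded directions so that $z_h$ is continuous.

**Definition 3.2** (cf. [8, 17]). Let $\mathcal X$ be a Banach space continuously embedded in $\mathcal D$. A property holds for *almost all data in $\mathcal X$* if it holds outside a universally measurable set $\mathcal N\subset\mathcal D$, and some probability measure with compact support in $\mathcal X$ vanishes on all translates of $\mathcal N$.

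Such a set $\mathcal N$ contains no ball of $\mathcal X$. We can now state the main result.

**Theorem 3.3.** Let Assumption 2.1 and (A1)–(A3) hold. Let $Z$ be a Banach space that is continuously embedded in $C(\overline Q)$ and dense in $L^2(Q)$. Suppose that $0\le s<\alpha$, or that Assumption 2.2 holds and $0\le s<2$.

Then for almost all $(\psi,\zeta)\in C^s\times Z$, either (P) is infeasible, or $\operatorname{gap}(\psi)>0$ and (P) has finitely many stationary controls. Each of them has the following properties.

i) The contact set is a finite, possibly empty, set $\{X_1,\dots,X_m\}$. For $X\in K$ near $X_i$ we have $w(X)\ge\varrho(X,X_i)^\beta$, with an exponent $\beta\in(s,2)$.

ii) The multiplier is unique, and $\mu=\sum_i\mu_i\delta_{X_i}$ with all $\mu_i>0$. Moreover, $\Phi\ne0$ a.e. where $u\in\{u_a,u_b\}$.

iii) The functionals $h\mapsto z_h(X_i)$ are linearly independent on the bounded functions that vanish where $u\in\{u_a,u_b\}$. Their common kernel in this space is $C(u)$. The form $\mathcal L''(u,\mu)$ extends continuously to the $L^2$-closure of $C(u)$ and has trivial kernel there.

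iv) The following statements are equivalent.

- (a) The control $u$ is a local minimizer in $L^\infty(E)$.
- (b) $\mathcal L''(u,\mu)h^2\ge0$ for all $h\in C(u)$.
- (c) There is $\delta>0$ with $\mathcal L''(u,\mu)h^2\ge\delta\|h\|^2$ for all $h\in C(u)$.
- (d) There are $\delta,\varepsilon>0$ with $J_\zeta(v)\ge J_\zeta(u)+\delta\|v-u\|^2$ for all feasible $v$ such that $\|G(v)-G(u)\|_{L^2(Q)}\le\varepsilon$.

In particular, for these data every local minimizer satisfies (c) and (d).

For the proof we choose the exponent $\beta$ of Section 2.3 larger than $s$. We also fix $e_1,e_2,\ldots\in Z$ with $\|e_i\|_Z\le2^{-i}$ whose span is dense in $L^2(Q)$.

## 4. Convexification by finitely many modes

Fix $N\in\mathbb N$ and let
$$\mathcal D_N=\{(\psi,\zeta)\in\mathcal D:\ \operatorname{gap}(\psi)>1/N,\ \|\zeta\|_\infty<N\}.$$
Constants may now depend on $N$. For $n\in\mathbb N$ let $Pz=((e_i,z))_{i\le n}\in\mathbb R^n$, so that $P^*\sigma=\sum_{i\le n}\sigma_ie_i$. For a stationary pair $(u,\mu)$ and $h\in U_{ad}-u$ put
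$$\mathcal E(h)=\|h\|^2+\int_E\Phi h+\langle\mu,S(h^2)\rangle .$$
All three terms are nonnegative.

**Proposition 4.1.** There are $n\in\mathbb N$ and $\gamma,\Lambda>0$ with the following property. If $(u,\mu)$ is stationary for data in $\mathcal D_N$, then for every $v\in U_{ad}$, feasible or not,
$$J_\zeta(v)-J_\zeta(u)+\frac\Lambda2\big|P(G(v)-G(u))\big|^2\ \ge\ \langle\mu,G(v)-\psi\rangle+\gamma\,\mathcal E(v-u).\tag{4.1}$$

*Proof.* Let $h=v-u$ and $z=G(v)-G(u)$. By (3.1) and (2.3),
$$S^*\mu\le C(1+|\Phi|).\tag{4.2}$$
Stationarity gives $|\Phi|h^2\le(u_b-u_a)\Phi h$. Hence there is $\gamma>0$, depending only on $N$, with
$$\int_E\Phi h+\frac\nu2\|h\|^2\ge3\gamma\,\mathcal E(h).$$

The last two integrals in (3.2) are bounded in modulus by $C\|z\|_*^2+C\langle\mu,R(z^2)\rangle$. By Lemmas 2.4 and 3.1 this is at most $\gamma\mathcal E(h)+C_1\|z\|_*^2$.

For every $\varepsilon>0$ there is $n$ such that $\|z\|_*^2\le\varepsilon\|z\|_W^2+n|Pz|^2$ on $W$. Otherwise we would find a sequence with $\|z_n\|_*=1$ that is bounded in $W$ and converges weakly to zero, contrary to Proposition 2.3 i). Since $\|z\|_W\le C\|h\|$, we can choose $n$ and $\Lambda$ so that $C_1\|z\|_*^2\le\gamma\|h\|^2+\frac\Lambda2|Pz|^2$.

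Insert these estimates into (3.2), and use $\langle\mu,z\rangle=\langle\mu,G(v)-\psi\rangle$. □

We use (4.1) to parametrize all stationary controls. Let $\mathcal O$ be the set of pairs $(\psi,\vartheta)$ with
$$\vartheta=\zeta+\Lambda P^*PG(u),\qquad(\psi,\zeta)\in\mathcal D_N,\qquad u\text{ stationary for }(\psi,\zeta).$$
Put $F_\vartheta(v)=J_\vartheta(v)+\frac\Lambda2|PG(v)|^2$. The left hand side of (4.1) equals $F_\vartheta(v)-F_\vartheta(u)$. Thus $u$ is the unique global minimizer of $F_\vartheta$ over the controls feasible for $\psi$. We denote it by $u[\psi,\vartheta]$ and set
$$V(\psi,\vartheta)=F_\vartheta(u[\psi,\vartheta]),\qquad \Pi(\psi,\vartheta)=\big(\psi,\ \vartheta-\Lambda P^*PG(u[\psi,\vartheta])\big).$$
The stationary controls for $(\psi,\zeta)\in\mathcal D_N$ correspond to the points of $\Pi^{-1}(\psi,\zeta)$.

Take two points $(\psi_1,\vartheta_1)$ and $(\psi_2,\vartheta_2)$ of $\mathcal O$, with any choice of multipliers. Adding the two inequalities (4.1) gives, with the obvious indices,
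$$
\begin{aligned}
\gamma\mathcal E_1(u_2-u_1)+\gamma\mathcal E_2(u_1-u_2)&+\langle\mu_1,w_2\rangle+\langle\mu_2,w_1\rangle\\
&\le(\vartheta_1-\vartheta_2,y_1-y_2)+\langle\mu_1-\mu_2,\psi_1-\psi_2\rangle .
\end{aligned}\tag{4.3}
$$
If $\vartheta_1=\vartheta_2=\vartheta$, then (4.1) also gives
$$V(\psi_2,\vartheta)\ge V(\psi_1,\vartheta)+\langle\mu_1,\psi_2-\psi_1\rangle.\tag{4.4}$$

**Lemma 4.2.** The set $\mathcal O$ is open in $\mathcal D$. The map $u[\cdot,\cdot]:\mathcal O\to L^2(E)$ is continuous, and it is Lipschitz in $\vartheta$ for fixed $\psi$.

*Proof.* Both continuity statements follow from (4.3), the bound on the multipliers and $\|y_1-y_2\|_{L^2(Q)}\le C\|u_1-u_2\|$.

Let $(\psi_j,\vartheta_j)\to(\psi,\vartheta)\in\mathcal O$, and put $u=u[\psi,\vartheta]$. For large $j$, the direct method gives a minimizer $u_j$ of $F_{\vartheta_j}$ over the controls feasible for $\psi_j$. As in Lemma 3.1, it is stationary for $(\psi_j,\zeta_j)$, where $\zeta_j=\vartheta_j-\Lambda P^*PG(u_j)$.

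For fixed $\tau\in(0,1]$, (3.3) shows that $u+\tau(u_b-u)$ is feasible for $\psi_j$ when $j$ is large. Hence $\limsup_jF_\vartheta(u_j)\le F_\vartheta(u)$. Now (4.1) with $v=u_j$ yields $u_j\to u$. Therefore $(\psi_j,\zeta_j)\in\mathcal D_N$ and $(\psi_j,\vartheta_j)\in\mathcal O$ for large $j$. □

## 5. Random perturbation of the data

### 5.1. The perturbation

For $k\ge1$ let $r_k=2^{-k}$. Let $\{X_{kj}\}_j$ be a maximal subset of $\overline Q$ with mutual $\varrho$-distances at least $r_k/8$. It has at most $Cr_k^{-d-2}$ points, and a ball of radius $2r_k$ contains at most $C$ of them.

Translating and parabolically rescaling one smooth function, we obtain functions $0\le\chi_{kj}\le1$ with
$$\chi_{kj}=1\ \text{ where }\varrho(\cdot,X_{kj})\le r_k/8,\qquad\chi_{kj}=0\ \text{ where }\varrho(\cdot,X_{kj})\ge r_k/4 .$$

Let $\xi_0,\xi_{kj},\theta_i$ be independent random variables. We take $\xi_0$ and the $\theta_i$ uniform on $[0,1]$. The variable $\xi_{kj}$ has the density $c_ke^{-\xi}$ on $[0,k^2]$, where $c_k\le2$ is the normalizing constant. Put
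$$\eta=\xi_0+\sum_{k\ge1}k^2r_k^\beta\sum_j\xi_{kj}\chi_{kj},\qquad\theta=\sum_{i\ge1}\theta_ie_i.\tag{5.1}$$
The $k$-th term of $\eta$ has $C^s$-norm at most $Ck^4r_k^{\beta-s}$. So $(\eta,\theta)$ is a continuous map from a compact product of intervals into $C^s\times Z$. Its law will be the measure in Definition 3.2. It does not depend on $N$.

### 5.2. The effect of one bump

We say that a point of $\mathcal O$ *branches at $(k,j)$* if there are $X,X'\in K$ such that its slack satisfies
$$w(X)=0,\quad\varrho(X,X_{kj})\le r_k/8,\qquad w(X')\le r_k^\beta,\quad r_k/4\le\varrho(X',X_{kj})\le2r_k .$$
This defines a relatively closed subset of $\mathcal O$. The next lemma is the central step. Its constant does not depend on the mass of the multiplier near $X_{kj}$, which may be arbitrarily small.

**Lemma 5.1.** Fix $(\psi,\vartheta)\in\mathcal D$ and $\chi=\chi_{kj}$. Let $\tau<\tau'$ be such that $(\psi+\tau\chi,\vartheta)$ and $(\psi+\tau'\chi,\vartheta)$ belong to $\mathcal O$. Denote their controls, slacks and multipliers by $u,w,\mu$ and $u',w',\mu'$.

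i) If $w$ vanishes at a point where $\chi=1$, then $\langle\mu',\chi\rangle>0$.

ii) If both points branch at $(k,j)$, then $\tau'-\tau\le C_0r_k^\beta$. The constant $C_0$ is independent of $\psi,\vartheta,k,j$.

*Proof.* Put $h=u'-u$, $z=G(u')-G(u)$ and $\delta=\tau'-\tau$. On $K$ we have $z=w'-w+\delta\chi$. From (4.3),
$$\gamma\|h\|^2+\gamma\langle\mu',S(h^2)\rangle\le\delta\,\langle\mu',\chi\rangle.\tag{5.2}$$

i) At the given point $X$ we have $z(X)\ge\delta>0$. Thus $h\neq0$, and (5.2) proves the claim.

ii) Take $X$ from the branching condition for $\tau$, and $X'$ from the one for $\tau'$. Then $z(X)\ge\delta$ and $z(X')\le r_k^\beta$.

By i), the measure $\chi\mu'$ is nonzero. By (5.2), the mean of $S(h^2)$ with respect to it is at most $\delta/\gamma$. So there is $X''\in K$ with $\chi(X'')>0$ and $S(h^2)(X'')\le\delta/\gamma$.

Both $X$ and $X'$ lie within distance $3r_k$ of $X''$. Apply (2.4) twice, with base point $X''$ and $\varepsilon=\gamma/4$. This gives
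$$\delta-r_k^\beta\le z(X)-z(X')\le\frac\delta2+Cr_k^\beta .\qquad\square$$

### 5.3. Summation over the scales

**Proposition 5.2.** Fix $(\psi_0,\vartheta)\in\mathcal D$. Almost surely on the event $(\psi_0+\eta,\vartheta)\in\mathcal O$, this point branches at only finitely many $(k,j)$.

*Proof.* The event is open in the product topology. Each of its outcomes therefore admits an index $k_0$ such that we stay in $\mathcal O$ however the $\xi_{kj}$ with $k\ge k_0$ are changed. So it suffices to fix $k_0$, to freeze the earlier variables at such values, and to work with the remaining ones.

For $k\ge k_0$ let $B_{kj}$ be the event of branching at $(k,j)$. Let $H_{kj}$ be the event that some contact point lies within distance $r_k/4$ of $X_{kj}$.

Freeze all variables except $\xi_{kj}$. Suppose that $B_{kj}$ occurs for some value of $\xi_{kj}$, and let $a$ be the least such value. By Lemma 5.1 ii) and (5.1), $B_{kj}$ can only occur for $\xi_{kj}\in[a,a+C_0k^{-2}]$. By Lemma 5.1 i), $H_{kj}$ occurs for all $\xi_{kj}>a$. The conditional probability of $B_{kj}$ is thus at most $c_kC_0k^{-2}e^{-a}$, and that of $H_{kj}$ is at least $c_k(e^{-a}-e^{-k^2})$. Integration gives
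$$\mathbb P(B_{kj})\le C_0k^{-2}\big(\mathbb P(H_{kj})+2e^{-k^2}\big).\tag{5.3}$$

Let $n_k$ be the largest number of contact points with mutual distances at least $r_k$. It is an upper semicontinuous function of the outcome, and it is bounded for each $k$. Put $b_k=\sum_j1_{B_{kj}}$. The contact set is covered by $n_k$ balls of radius $r_k$, so $\sum_j1_{H_{kj}}\le Cn_k$. Summing (5.3) over $j$ yields
$$\mathbb E\,b_k\le Ck^{-2}(\mathbb E\,n_k+1).\tag{5.4}$$

We claim that $n_{k+1}\le n_k+b_k$. Take $n_{k+1}$ contact points with mutual distances at least $r_k/2$. At most $n_k$ of them have no other one at distance less than $r_k$. Each remaining point $X$ causes branching at a pair $(k,j)$ with $\varrho(X,X_{kj})\le r_k/8$, and different points give different $j$. This proves the claim.

With (5.4) we obtain
$$\mathbb E\,n_{k+1}+1\le(1+Ck^{-2})(\mathbb E\,n_k+1).$$
Hence $\sup_k\mathbb E\,n_k<\infty$. By (5.4) again, $\mathbb E\sum_kb_k<\infty$. □

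### 5.4. Return to the original data

We call $(\psi,\vartheta)\in\mathcal O$ *good* if the following four conditions hold.

**(G1)** It branches at only finitely many $(k,j)$.

**(G2)** For every $(k,j)$, the function $\varphi(\tau)=V(\psi+\tau\chi_{kj},\vartheta)$ satisfies $\varphi(\tau)=\varphi(0)+\tau\varphi'(0)+O(\tau^2)$. Moreover, $\varphi'(0)>0$ if $w$ vanishes at a point where $\chi_{kj}=1$.

**(G3)** For every $i\in\mathbb N$, the curve $\tau\mapsto u[\psi,\vartheta+\tau e_i]$ has a derivative $h_i\in L^2(E)$ at $\tau=0$.

**(G4)** The map $\mathcal A(\sigma)=\sigma-\Lambda PG(u[\psi,\vartheta+P^*\sigma])$ is differentiable at $0\in\mathbb R^n$, and $\mathcal A'(0)$ is invertible.

These conditions are formed from closed sets and from limits of difference quotients of continuous maps. So the good points form a Borel set $\mathcal G$. The set $\mathcal N_N=\Pi(\mathcal O\setminus\mathcal G)$ is analytic, and hence universally measurable [19].

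**Proposition 5.3.** For every $(\psi_0,\zeta_0)\in\mathcal D$ we have $\mathbb P\big((\psi_0+\eta,\zeta_0+\theta)\in\mathcal N_N\big)=0$.

*Proof.* Put $\psi=\psi_0+\eta$ and $\zeta'=\zeta_0+\sum_{i>n}\theta_ie_i$. Consider the points $(\psi,\zeta'+P^*\sigma)$, where $\sigma\in\mathbb R^n$ carries Lebesgue measure. We first show that those points of $\mathcal O$ which violate one of (G1)–(G3) form a null set for the product measure.

For (G1) this is Proposition 5.2.

For (G2), vary $\xi_{kj}$ alone. The values leading into $\mathcal O$ form countably many intervals. On each of them $V$ is convex by (4.4), and hence twice differentiable almost everywhere. If at some value the slack vanishes at a point where $\chi_{kj}=1$, then the slope is positive at all larger values, by Lemma 5.1 i) and (4.4). So the second requirement excludes at most one further value.

For (G3), vary $\sigma_i$ or $\theta_i$ alone. A Lipschitz curve in a Hilbert space is differentiable almost everywhere.

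By Fubini's theorem, for almost every $(\psi,\zeta')$ the set of $\sigma$ at which one of (G1)–(G3) fails is null. Fix such a pair. The map
$$\sigma\mapsto\sigma-\Lambda PG(u[\psi,\zeta'+P^*\sigma])$$
is Lipschitz on an open subset of $\mathbb R^n$. It maps null sets to null sets and is differentiable almost everywhere. By the area formula, it also maps the set where its derivative is singular to a null set [13, Ch. 3]. So the image of all $\sigma$ giving points that are not good is null. This image contains every $(\theta_1,\dots,\theta_n)$ for which $(\psi,\zeta_0+\theta)\in\mathcal N_N$. Another application of Fubini's theorem finishes the proof. □

## 6. Second order optimality conditions

Up to the proof of the main theorem, $(\psi,\vartheta)$ is a good point and $(\psi,\zeta)=\Pi(\psi,\vartheta)$. We write $u=u[\psi,\vartheta]$, $y=G(u)$ and $J=J_\zeta$.

**Lemma 6.1.** Statement i) of Theorem 3.3 holds. The multiplier is unique and has positive mass at each contact point.

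*Proof.* By (G1) there is no branching at the levels $k\ge k_1$, for some $k_1$. Let $X$ be a contact point, and let $X'\in K$ satisfy $r_k/2\le\varrho(X,X')\le r_k$ with $k\ge k_1$. Choosing $j$ with $\varrho(X,X_{kj})\le r_k/8$, we see that
$$w(X')>r_k^\beta\ge\varrho(X,X')^\beta.$$
This proves i), since $K$ is compact.

For each $i$ we can now choose a bump $\chi_i$ among the $\chi_{kj}$ that equals $1$ at $X_i$ and $0$ at the other contact points. By (4.4) and (G2), every multiplier satisfies $\mu(\{X_i\})=\langle\mu,\chi_i\rangle=\varphi'(0)>0$. □

Let $H$ be the space $L^2(E)$ with the integrable weight $1+S^*\mu$. The functions $|\Phi|$ and $S_c^*\delta_{X_i}$ are bounded by a multiple of this weight. So $h\mapsto\int_E\Phi h$ and
$$Bh:=(z_h(X_i))_{i\le m}$$
extend continuously to $H$. By (4.2) the weight is bounded on $\{\Phi=0\}$. Hence $\mathcal T\subset H$, and the norms of $H$ and $L^2(E)$ are equivalent on the span of $\mathcal T$. Put $\mathcal C=\mathcal T\cap\ker B$. By Lemma 6.1, $C(u)=\mathcal C\cap L^\infty(E)$.

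Let $\|z\|_Y^2=\|z\|_*^2+\int_Qz^2R^*\mu$. The form $\mathfrak q$ is continuous for this norm. Lemma 2.4 gives
$$\|z_h\|_Y^2\le\varepsilon\|h\|_H^2+C_\varepsilon\|z_h\|_*^2,$$
first for bounded $h$ and then, by density, on $H$. Therefore $h\mapsto z_h$ is compact from $H$ to $Y$. In particular, $\mathcal L'':=\mathcal L''(u,\mu)$ extends continuously to $H$.

**Lemma 6.2.** Let $v_j\in U_{ad}$ and $\tau_j\downarrow0$.

i) Suppose that $\mathcal E(v_j-u)=O(\tau_j^2)$. Along a subsequence, $(v_j-u)/\tau_j$ converges weakly in $H$ to some $h\in\mathcal T$. The quotients $(G(v_j)-y)/\tau_j$ converge to $z_h$ in $L^2(Q)$, and their values at the contact points converge to $Bh$. Moreover,
$$\liminf_j\tau_j^{-2}\big(\mathcal L(v_j,\mu)-\mathcal L(u,\mu)\big)\ge\tfrac12\mathcal L''h^2 .$$

ii) Suppose that the $v_j$ are feasible, $\|v_j-u\|=O(\tau_j)$ and $J(v_j)\le J(u)+O(\tau_j^2)$. Then i) applies, $h\in\mathcal C$, and along the subsequence
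$$\liminf_j\tau_j^{-2}\big(J(v_j)-J(u)\big)\ge\tfrac12\mathcal L''h^2.$$

*Proof.* i) The quotients $(v_j-u)/\tau_j$ are bounded in $H$. A weak limit $h$ inherits the sign conditions, so $\Phi h\ge0$. Since $\int_E\Phi(v_j-u)=O(\tau_j^2)$, we have $\int_E\Phi h=0$. Thus $h\in\mathcal T$.

Let $z_j=G(v_j)-y$ and $\rho_j=z_j-z_{v_j-u}$. Then $z_j\to0$ uniformly, and $|\rho_j|\le CR(z_j^2)$. Lemma 2.4 gives
$$|\rho_j|\le CS\big((v_j-u)^2\big),\qquad\rho_j^2\le C\|z_j\|_\infty^2\,S\big((v_j-u)^2\big).$$
The first bound shows that $\rho_j(X_i)=O(\tau_j^2)$, because $\mu(\{X_i\})>0$. The second, with (2.2) and Lemma 2.4, shows that $\|\rho_j\|_Y=o(\tau_j)$. Hence $z_j/\tau_j$ converges to $z_h$ in $Y$, and to $Bh$ at the contact points.

By (3.2) and (A1),
$$\mathcal L(v_j,\mu)-\mathcal L(u,\mu)\ge\frac\nu2\|v_j-u\|^2+\frac12\mathfrak q(z_j)-C\|z_j\|_\infty\|z_j\|_Y^2 .$$
Divide by $\tau_j^2$ and use the weak lower semicontinuity of the norm.

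ii) By (4.1), the nonnegative numbers $\mathcal E(v_j-u)$ and $(G(v_j)-y)(X_i)$ are $O(\tau_j^2)$. So i) applies and $Bh=0$. Finally, $J(v_j)\ge\mathcal L(v_j,\mu)$ and $J(u)=\mathcal L(u,\mu)$. □

Let $\mathcal R$ be the convex cone of those $h\in\mathcal T$ for which $u+\tau h\in U_{ad}$ for some $\tau>0$.

**Lemma 6.3.** We have $B\mathcal R=\mathbb R^m$, and $\mathcal R\cap\ker B$ is dense in $\mathcal C$.

*Proof.* Let $u_\tau,w_\tau,\mu_\tau$ belong to $(\psi+\tau\chi_i,\vartheta)$. By (4.4) and (G2),
$$\tau\langle\mu_\tau-\mu,\chi_i\rangle\le\varphi(2\tau)-\varphi(\tau)-\tau\varphi'(0)=O(\tau^2).$$
So (4.3) gives $\mathcal E(u_\tau-u)=O(\tau^2)$ and $\langle\mu,w_\tau\rangle=O(\tau^2)$. At the contact points of $u$ we thus have $G(u_\tau)-y=\tau\chi_i+O(\tau^2)$. Apply Lemma 6.2 i) for positive and for negative $\tau$. It follows that $B\mathcal T$ contains all unit vectors and their negatives, so $B\mathcal T=\mathbb R^m$.

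For $h\in\mathcal T$, the functions $j\big(\operatorname{Proj}_{[u_a,u_b]}(u+h/j)-u\big)$ belong to $\mathcal R$ and converge to $h$ in $L^2(E)$. Hence the convex cone $B\mathcal R$ is dense in $\mathbb R^m$, and so equals $\mathbb R^m$.

If $Bh=0$, the images of these approximations under $B$ tend to zero. We cancel them by adding small nonnegative multiples of fixed elements of $\mathcal R$ that are mapped to the signed unit vectors. This proves the density. □

The next lemma is the usual construction of a second order feasible path, cf. [3, Ch. 3]. Statement i) of Theorem 3.3 is what removes the envelope-like term.

**Lemma 6.4.** Let $h\in\mathcal R\cap\ker B$ and $\varepsilon>0$. There is $g\in\mathcal R$ such that $v_\tau=u+\tau h+\tau^2g$ is feasible for small $\tau>0$, and
$$J(v_\tau)=J(u)+\tau^2\big(\tfrac12\mathcal L''h^2+\varepsilon\mu(K)\big)+o(\tau^2).$$

*Proof.* By Lemma 6.3 we can choose $g\in\mathcal R$ such that the continuous function $z^{(2)}=z_g+\frac12G''(u)h^2$ equals $\varepsilon$ at every $X_i$. By convexity, $v_\tau\in U_{ad}$ for small $\tau$. Uniformly on $K$,
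$$G(v_\tau)-\psi=w+\tau z_h+\tau^2z^{(2)}+o(\tau^2).$$

In a fixed small neighbourhood of $X_i$ we have $z^{(2)}\ge\varepsilon/2$. There Lemmas 6.1 and 2.5 give
$$w+\tau z_h\ge\varrho^\beta-C\tau\varrho^{\min\{\beta,1\}},\qquad\varrho=\varrho(\cdot,X_i).$$
If $\beta\le1$, the right hand side is nonnegative for small $\tau$. If $1<\beta<2$, it is at least $-C\tau^{\beta/(\beta-1)}$, which is $o(\tau^2)$. Outside these neighbourhoods $w$ has a positive lower bound. Thus $v_\tau$ is feasible.

The expansion follows from $J(v_\tau)=\mathcal L(v_\tau,\mu)+\langle\mu,G(v_\tau)-\psi\rangle$ and $\Phi h=\Phi g=0$. □

**Lemma 6.5.** The cones $\mathcal C$ and $\mathcal T$ are linear spaces, and $\mathcal L''$ has trivial kernel on $\mathcal C$.

*Proof.* Put $\mathfrak b(h,g)=\mathcal L''(h,g)+\Lambda\,Pz_h\cdot Pz_g$. Insert the paths of Lemma 6.4 into (4.1), and use Lemma 6.3. This gives $\mathfrak b(h,h)\ge2\gamma\|h\|^2$ on $\mathcal C$.

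For small $\tau>0$, the control $u[\psi,\vartheta\pm\tau e_i]$ minimizes
$$J(v)-J(u)+\frac\Lambda2|P(G(v)-y)|^2\mp\tau\,(e_i,G(v)-y)$$
over the feasible $v$, and the minimum is nonpositive. So Lemma 6.2 ii) applies to these controls, and by (G3) the limit is $\pm h_i$. Thus $\pm h_i\in\mathcal C$. Comparison with the paths of Lemma 6.4 shows that $\pm h_i$ minimizes $\frac12\mathfrak b(h,h)\mp(e_i,z_h)$ over $\mathcal C$. The two resulting variational inequalities combine to
$$\mathfrak b(h_i,g)=(e_i,z_g)\qquad\text{for all }g\in\mathcal C,\ i\in\mathbb N.\tag{6.1}$$

The closed subspace $\mathcal C_0=\mathcal C\cap(-\mathcal C)$ contains all $h_i$. Let $g\in\mathcal C$. The Lax–Milgram lemma gives $g_0\in\mathcal C_0$ with $\mathfrak b(\cdot,g-g_0)=0$ on $\mathcal C_0$. By (6.1), $z_{g-g_0}$ is orthogonal to all $e_i$, so it vanishes. Its source vanishes too, and $g=g_0$. Hence $\mathcal C=\mathcal C_0$.

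For $h\in\mathcal T$ choose $g\in\mathcal T$ with $Bg=-Bh$. Then $h+g\in\mathcal C$, and $-h=g-(h+g)\in\mathcal T$. So $\mathcal T$ is a linear space.

Finally, let $g\in\mathcal C$ satisfy $\mathcal L''(g,\cdot)=0$ on $\mathcal C$, and put $\sigma=\Lambda Pz_g$. By (6.1) and the coercivity of $\mathfrak b$, we have $g=\sum_{i\le n}\sigma_ih_i$. By Lemma 6.2,
$$\mathcal A'(0)\sigma=\sigma-\Lambda\sum_{i\le n}\sigma_iPz_{h_i}=\sigma-\Lambda Pz_g=0 .$$
Now (G4) gives $\sigma=0$, and so $g=0$. □

*Proof of Theorem 3.3.* Let
$$\mathcal N=\{(\psi,\zeta):\operatorname{gap}(\psi)=0\}\cup\bigcup_{N\in\mathbb N}\mathcal N_N .$$
The law of $(\eta,\theta)$ vanishes on all translates of $\mathcal N$. For the first set this is due to the constant $\xi_0$ in (5.1), and for the others it is Proposition 5.3.

Let $(\psi,\zeta)\notin\mathcal N$ and suppose that (P) is feasible. Then $(\psi,\zeta)\in\mathcal D_N$ for some $N$, and every stationary control comes from a good point.

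*Statements i)–iii).* Since $\mathcal T$ is a linear space, the set where $\Phi=0$ and $u\in\{u_a,u_b\}$ is null. Thus $\mathcal T$ consists of the functions that vanish where a control bound is active. The remaining claims are contained in Lemmas 6.1, 6.3 and 6.5.

*Statement iv).* Lemmas 6.3 and 6.4 give (a)⇒(b) and (d)⇒(c). The implications (c)⇒(b) and (d)⇒(a) are clear.

Assume (b). By density and Lemma 6.5, $\mathcal L''h^2>0$ for all $h\in\mathcal C\setminus\{0\}$. If (d) fails, there are feasible $v_j$ with $G(v_j)\to y$ in $L^2(Q)$ and
$$J(v_j)<J(u)+\tau_j^2/j,\qquad\tau_j=\|v_j-u\|.$$
By (4.1), $(\gamma-1/j)\tau_j^2\le\frac\Lambda2|P(G(v_j)-y)|^2$. In particular $\tau_j\to0$. Lemma 6.2 ii) gives $h\in\mathcal C$ with $\mathcal L''h^2\le0$ and $\Lambda|Pz_h|^2\ge2\gamma$. This is a contradiction.

*Finiteness.* Suppose that there are infinitely many distinct stationary controls $u_j$. By (4.3),
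$$2\gamma\|u_i-u_j\|^2\le\Lambda|P(G(u_i)-G(u_j))|^2.$$
So a subsequence converges in $L^2(E)$, and hence in $L^q(E)$, to some $u$. The multipliers are bounded, and we may assume that they converge weakly-$*$. Passing to the limit in the first order conditions shows that $u$ is stationary.

Consider the map $\mathcal A$ of (G4) at the good point $(\psi,\vartheta)$ belonging to $u$. The vectors $\sigma_j=\Lambda P(G(u_j)-G(u))$ tend to zero. They satisfy $u_j=u[\psi,\vartheta+P^*\sigma_j]$ and $\mathcal A(\sigma_j)=\mathcal A(0)$. By (G4), $\sigma_j=0$ for large $j$, and so $u_j=u$. This is a contradiction. □

**Remark 6.6.** The full range $s<2$ is also available if $\Gamma=\emptyset$, $K=\overline Q$ and $\kappa$ is locally Lipschitz. Indeed, the perturbation (5.1) does not depend on $K$. So the theorem applies simultaneously to all nonempty sets $K_j=\{(x,t)\in\overline Q:\operatorname{dist}(x,\partial\Omega)\ge1/j\}$. If $\operatorname{gap}(\psi)>0$ and $j$ is large, the state of every control in $U_{ad}$ lies strictly above $\psi$ outside $K_j$.

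## 7. Appendix: smooth bounds

We show that the restriction $s<2$ cannot be removed.

**Theorem 7.1.** For every $d\ge2$ there is a problem (P) with distributed control that satisfies Assumptions 2.1, 2.2 and (A1)–(A3) and has the following property. For every $s\ge2$ there is an open ball in $C^s\times C(\overline Q)$ such that, for all data in this ball, (P) has a local minimizer in $L^2(Q)$ at which (b) fails for every multiplier.

*Proof.* Let $\Omega=(0,\pi)\times(0,1)^{d-1}$, $\Gamma=\partial\Omega$, $T=\pi+1$ and $E=Q$. Take $\kappa=I$, $f=-y$, $l=0$, $\nu=1$ and $-u_a=u_b=1$. Put
$$K=\{(x_1,\tfrac12,\dots,\tfrac12,T):|x_1-\tfrac\pi2|\le1\},$$
and let $X_0$ be the midpoint of $K$. Let $Q_1$ and $Q_2$ be the parts of $Q$ with $t<\pi$ and $t>\pi$. For $h\in L^2(Q_1)$, extended by zero, $z_h(\cdot,T)$ is smooth. Each of its derivatives is bounded by a multiple of $\|h\|$.

*Step 1: a quadratic form.* Let $a(t)=-b$ for $t<\pi$ and $a(t)=1$ for $t>\pi$. Put $\mathcal Q_b(h)=\|h\|^2+\int_Qa\,z_h^2$. The Neumann eigenvalues $\lambda_i$ of $\Omega$ are $0$, the simple eigenvalue $1$ with eigenfunction $\cos x_1$, and numbers not less than $4$. For $h\in L^2(Q_1)$, expansion of $z_h$ in orthonormal eigenfunctions gives
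$$\mathcal Q_b(h)=\sum_i\Big[\int_0^\pi\Big(\dot z_i^2+\big((\lambda_i-1)^2-b\big)z_i^2\Big)dt+\Big(\lambda_i-1+\int_0^1e^{-2(\lambda_i-1)t}dt\Big)z_i(\pi)^2\Big].$$

For $b<1$, all terms with $\lambda_i\ne1$ are positive definite. The remaining term is $\int_0^\pi(\dot z^2-bz^2)\,dt+z(\pi)^2$, with $z(0)=0$. It first degenerates at some $b_*\in(0,1)$. Indeed, $\sin t$ has Rayleigh quotient $1$ but violates the natural boundary condition at $\pi$.

Thus $\mathcal Q_{b_*}\ge0$ on $L^2(Q_1)$. Its kernel is spanned by a bounded function $h_*$ with
$$z_{h_*}(x,T)=\sin(\pi\sqrt{b_*})\cos x_1 .$$
Put $Dh=\partial_{x_1}z_h(X_0)$. Then $z_{h_*}(X_0)=0$ and $Dh_*\ne0$. The form $\mathcal Q_{b_*}(h)+(Dh)^2$ is positive definite on $L^2(Q_1)$. It is a compact perturbation of $\|h\|^2$, so it is coercive. Fix $b>b_*$ so close to $b_*$ that coercivity persists. Then $\mathcal Q_b(h_*)<0$.

*Step 2: a strict local minimizer.* Let $\bar u=1_{Q_2}$. Its state $\bar y$ depends only on $t$. Put
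$$L=\tfrac12a(t)(y-\bar y(t))^2,\qquad\psi_0=\bar y(T)-\tfrac12(x_1-\tfrac\pi2)^2 .$$
Then $\operatorname{gap}(\psi_0)>0$.

On $Q_1$ let $u_d=-S_{-1}^*\delta_{X_0}$, which is smooth on $\overline Q_1$. On $Q_2$ let $u_d$ be the constant $U=2+\sup\|p_0\|_\infty$, where the supremum is taken over $u\in U_{ad}$ and $\|\zeta\|_\infty\le1$. By (3.1), every stationary control with $\|\zeta\|_\infty\le1$ equals $1$ on $Q_2$.

Let $\bar u+h$ be feasible for $\psi_0$, and let $h^{1},h^{2}$ be the parts of $h$ on $Q_1,Q_2$. Then $h^2\le0$ and
$$J_0(\bar u+h)-J_0(\bar u)=\tfrac12\mathcal Q_b(h)+z_{h^1}(X_0)+(U-1)\|h^2\|_{L^1}.$$
On $K$ we have $z_{h^1}\ge z_h\ge-\frac12(x_1-\frac\pi2)^2$. For small $\|h\|$ we evaluate this at $x_1=\frac\pi2-Dh^1$ and obtain
$$z_{h^1}(X_0)\ge\tfrac12(Dh^1)^2-C\|h^1\|^3 .$$

As $\|h\|\to0$, the functions $z_{h^1}$ and $z_{h^2}$ tend to zero uniformly. So (2.2) gives $\mathcal Q_b(h)\ge\mathcal Q_b(h^1)-o(1)\|h^2\|_{L^1}$. By Step 1, $\bar u$ is a strict local minimizer in $L^2(Q)$ for the data $(\psi_0,0)$.

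*Step 3: perturbation.* Let $(\psi_j,\zeta_j)\to(\psi_0,0)$ in $C^s\times C(\overline Q)$, where $s\ge2$. Minimize $J_{\zeta_j}$ over the feasible controls in a small closed $L^2$-ball around $\bar u$, and call a minimizer $u_j$. By (3.3), this is possible for large $j$, and $\limsup_jJ_{\zeta_j}(u_j)\le J_0(\bar u)$. Strict minimality gives $u_j\rightharpoonup\bar u$, and the quadratic control cost then gives $u_j\to\bar u$ in $L^2(Q)$. So for large $j$ the control $u_j$ is a local minimizer. It is stationary and equals $1$ on $Q_2$.

It follows that $G(u_j)(\cdot,T)\to\bar y(T)$ with all derivatives. Since $s\ge2$, the slack is strictly convex along $K$ for large $j$. Hence there is at most one contact point $X_j$, and these points tend to $X_0$.

On $Q_1$, the control $u_j$ is the projection onto $[-1,1]$ of $u_d-p_{0,j}+S_{-1}^*\mu_j$. These functions are equicontinuous, so $u_j\to0$ uniformly on $Q_1$. The control bounds are thus inactive there.

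Choose $\varepsilon_j\to0$ such that the linearized state of $g_j=h_*+\varepsilon_j1_{Q_1}$ vanishes at $X_j$. If there is no contact point, take $\varepsilon_j=0$. For large $j$ and every multiplier $\mu_j$, we have $g_j\in C(u_j)$ and
$$\mathcal L''(u_j,\mu_j)g_j^2=\mathcal Q_b(g_j)<0 .$$
The sequence of data was arbitrary, so this holds on a ball around $(\psi_0,0)$. □

For this problem, the conclusion of Theorem 3.3 therefore holds if and only if $s<2$. For $s\ge2$, no condition that implies (b) can hold at all local minimizers for almost all data. This includes coercivity on any extended cone.
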